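# Black-Box Manifold Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamiltonian Monte Carlo is usually made exact by using a reversible, volume-preserving integrator, or else by computing a Jacobian. We show that neither is needed. Any solver, including an adaptive method or a truncated implicit one, can be turned into a Metropolis algorithm that leaves the target exactly invariant. If the solver's error is polynomially small in the dimension $d$, then $\mathcal O(\log d)$ solver calls per step give an acceptance rate close to one. For a class of analytic targets and Riemannian metrics, this gives an explicit, exactly invariant sampler that follows a trajectory of fixed length with $\operatorname{polylog}(d)$ gradient evaluations and no importance weights. The construction relies on the symplecticity of the underlying dynamics. For dynamics that only preserve volume, we prove that $d^{1/3-o(1)}$ calls are necessary.

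## 1 Introduction

Hamiltonian Monte Carlo (HMC) generates distant proposals by integrating Hamilton's equations, and removes the discretization error with a Metropolis test (Duane et al., 1987). The test is valid because the leapfrog integrator is exactly reversible and exactly volume preserving. Most numerical solvers have neither property, and excluding them has two costs.

The first appears in high dimensions. Even on product targets, leapfrog HMC needs order $d^{1/4}$ steps per trajectory (Beskos et al., 2013). Compositions of order $k$ reduce this to $d^{1/(2k)}$ (Creutz & Gocksch, 1989; Yoshida, 1990). However, the number of stages in these constructions grows exponentially in $k$, so optimizing the order gives only $\exp(\mathcal O(\sqrt{\log d}))$. Collocation solvers can reach polylogarithmic cost (Lee et al., 2018), but they are run without a Metropolis test, and their bias is controlled only when their error analysis applies.

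The second cost appears in the Riemannian manifold HMC (RMHMC) of Girolami & Calderhead (2011), whose standard integrator is implicit. Stopping its fixed-point iterations breaks both required properties (Brofos & Lederman, 2021). Reversibility checks handle missing or multiple solutions, but treat converged solutions as exact (Lelièvre et al., 2023). Other schemes give up volume preservation and pay for a Jacobian (Fang et al., 2014; Lan et al., 2015). Cobb et al. (2019) use the explicit extended phase space integrator of Pihajoki (2015) and Tao (2016).

Van der Heide et al. (2021) addressed the decline of RMHMC in high dimensions by targeting a shadow density and reweighting. They left open how the explicit integrator could be used in such a sampler without losing invariance. Reweighting also has its own dimension dependence. For a standard Gaussian target, the weights of their unclipped fourth-order shadow have relative second moment $[(1-h^4/36)(1-h^4/144)]^{-d/2}$, so the step size $h$ must again be $\mathcal O(d^{-1/4})$.

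This paper removes the restriction on the solver, which is the source of both costs.

**Contributions.** The results are as follows.

I. We construct black-box manifold HMC (BMHMC), which leaves the target, or any shadow density, invariant for every measurable solver. It never differentiates or inverts the solver (Theorem 1).

II. We prove that logarithmically many calls per step to an accurate solver give acceptance close to one (Theorem 2).

III. For analytic models, we obtain exactly invariant RMHMC at polylogarithmic cost per trajectory, with the warm-start mixing bound of the ideal algorithm (Theorem 3 and Corollary 1).

IV. We show that logarithmic overhead is impossible if symplecticity is weakened to volume preservation (Theorem 4).

## 2 Hamiltonian Monte Carlo

### 2.1 The Basic Setup

Let $\pi_\theta\propto e^{-U}$ be a density on $\mathbb R^d$, and let $G(\theta)$ be a Riemannian metric. For $x=(\theta,p)$, put
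$$H(x)=U(\theta)+\tfrac12\log\det G(\theta)+\tfrac12p^\top G(\theta)^{-1}p .$$
The density $\pi_H\propto e^{-H}$ has marginal $\pi_\theta$. We write
$$J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},\qquad R=\begin{pmatrix}I&0\\0&-I\end{pmatrix},$$
and use $|\cdot|$ and $\|\cdot\|$ for the Euclidean and operator norms.

To include shadow methods, let $\mathcal H$ be any measurable energy such that $\mathcal H\circ R=\mathcal H$ and $\pi_{\mathcal H}\propto e^{-\mathcal H}$ is a probability density. The main case is $\mathcal H=H$.

A *frame* is a measurable field $E(x)=\operatorname{diag}(Q(\theta)^{-\top},Q(\theta))$ with $Q(\theta)$ invertible. Each $E(x)$ is symplectic, has determinant one and commutes with $R$, and $E(Rx)=E(x)$. Taking $QQ^\top=G$ measures errors in the Riemannian metric. The choice $E=I$ is also allowed.

### 2.2 Hamiltonian Dynamics

Let $\varphi_t$ be the flow of $f=J\nabla H$. *Ideal RMHMC* draws $p\sim\mathcal N(0,G(\theta))$, applies $\varphi_T$ and keeps the new position.

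A *reference map* is a $C^1$ symplectic map $\varphi$, defined on an open set, such that $R\varphi$ is an involution of that set. Examples are $\varphi_\tau$ and an exactly solved generalized leapfrog step on a suitable domain. Its derivative in the frame is
$$A(x)=E(\varphi(x))^{-1}D\varphi(x)E(x).$$
Symplecticity and reversibility give
$$A^\top=JA^{-1}J^{-1},\qquad A(R\varphi(x))=RA(x)^{-1}R. \tag{1}$$
In particular, $\|A^{-1}\|=\|A\|$. The matrix $P=AA^\top$ is positive definite and symplectic, so $JPJ^{-1}=P^{-1}$. Hence
$$B:=P^{1/8}\quad\text{satisfies}\quad JBJ^{-1}=B^{-1}. \tag{2}$$

### 2.3 Numerical Solvers

A *solver* is any measurable map $F:\mathbb R^{2d}\to\mathbb R^{2d}$. It may choose steps adaptively, stop an iteration early, or return its input when it fails. We set $F^-(x)=RF(Rx)$, which need not be the inverse of $F$.

Accuracy will matter only for efficiency. Given $\kappa\ge1$ and $\delta>0$, call a point $x$ in the domain of $\varphi$ *$(\kappa,\delta)$-regular* if $\|A(x)\|^2\le3/2$ and the following holds. For $z\in\{x,R\varphi(x)\}$, $|w|\le1/\kappa$ and $z_w=z+E(z)w$,
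$$\big|E(\varphi(z))^{-1}\big(F(z_w)-\varphi(z)\big)-A(z)w\big|\le\delta+\kappa|w|^2, \tag{3}$$
$$\|E(z)^{-1}E(z_w)-I\|\le\kappa|w|,\qquad|\mathcal H(z_w)-\mathcal H(z)|\le\kappa|w|. \tag{4}$$
Thus $\delta$ is the solver's tolerance, and $\kappa$ measures the local smoothness of the model. The bound on $A$ asks that one step stretch tangent vectors by a modest factor. The solver need not be continuous.

## 3 Black-Box Manifold Hamiltonian Monte Carlo

Introduce a standard Gaussian vector $\xi=(u,v)\in\mathbb R^{2d}\times\mathbb R^{2d}$, and define
$$\mathcal E(x,\xi)=\mathcal H(x)+\tfrac12|\xi|^2,\qquad\mathcal R(x,u,v)=(Rx,Ru,Rv).$$
Fix a noise scale $\varepsilon>0$ and a degree $m\in\mathbb N$.

Several ingredients below are classical. Making a computation invertible by running it forwards and backwards is due to Bennett (1973). Related doubling constructions give invertible ODE solvers (McCallum & Foster, 2024) and volume-preserving neural proposals (Song et al., 2017; Spanbauer et al., 2020). The three-shear factorization is Whitehead's lemma (Milnor, 1971), and polynomial approximations of matrix powers are familiar in lattice HMC (de Forcrand & Takaishi, 1997). The new step is to use (2) to conserve the energy of the auxiliary variables.

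### 3.1 Noisy Proposals

Define $M(x,u,v)=(x',u',v)$ by
$$x'=F(x)+\varepsilon E(F(x))u,\qquad u'=\varepsilon^{-1}E(F^-(x'))^{-1}\big(x-F^-(x')\big). \tag{5}$$
This is a Gaussian proposal centred at the solver's output, and $u'$ records the noise needed to return.

On its own, (5) performs poorly. Even when $F=\varphi$ and $\varepsilon\to0$, we have $u'\to-A^{-1}u$. The singular values of $A$ come in pairs $s_i^{\pm1}$, so the auxiliary energy rises on average by $\frac12\sum_{i=1}^d(s_i-s_i^{-1})^2$. For a step of fixed length this is typically of order $d$. We must undo the stretching by a map that preserves volume whatever the solver does.

### 3.2 Undoing the Stretching

With $\hat x=F(x)$, define the difference quotients
$$a_x(u)=\varepsilon^{-1}E(\hat x)^{-1}\big[F(x+\varepsilon E(x)u)-\hat x\big],$$
$$a_x^-(u)=\varepsilon^{-1}E(x)^{-1}\big[F^-(\hat x+\varepsilon E(\hat x)u)-x\big].$$
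They approximate $Au$ and $A^{-1}u$, and by (1) they also give access to $A^\top$. We approximate $Bu$ by the binomial series
$$b_x(u)=\sum_{j=0}^m\binom{1/8}{j}u_j,\qquad u_0=u,\quad u_{j+1}=a_x\big(Ja_x^-(J^{-1}u_j)\big)-u_j. \tag{6}$$
Let $S_x$ perform the following four updates in order:
$$v\leftarrow v+b_x(u),\quad u\leftarrow u-Jb_x(J^{-1}v),\quad v\leftarrow v+b_x(u),\quad(u,v)\leftarrow(v,Ju). \tag{7}$$
For any function $b_x$, each update preserves volume and has an explicit inverse.

Suppose for a moment that $b_x(u)=Bu$. By (2), the first three updates produce $(-B^{-1}v,Bu)$. Therefore $S_x(u,v)=(Bu,-BJv)$, and
$$S_x^2(u,v)=(B^2u,\,BJBJv)=\big((AA^\top)^{1/4}u,\,-v\big). \tag{8}$$
So $u$ is rescaled, while the length of $v$ is unchanged.

Put $\mathcal D(x,\xi)=(x,S_x^2(\xi))$. One step of the method is
$$\Psi=(\mathcal R\mathcal D^{-1}\mathcal R)\circ M\circ\mathcal D. \tag{9}$$
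It makes at most $24m+4$ calls to $F$. For an accurate solver, its effect on $u$ is approximately multiplication by
$$-(A^\top A)^{1/4}A^{-1}(AA^\top)^{1/4}. \tag{10}$$
A singular value decomposition of $A$ shows that this matrix is orthogonal.

### 3.3 The BMHMC Sampler

> **Algorithm 1: BMHMC**
>
> **Input:** solver $F$, frame $E$, energy $\mathcal H$, parameters $\varepsilon,m,L$, initial state $x$.
>
> **for** each iteration **do**
> 1. Refresh the momentum with a $\pi_{\mathcal H}$-invariant kernel. If $\mathcal H=H$, draw $p\sim\mathcal N(0,G(\theta))$.
> 2. Draw $\xi\sim\mathcal N(0,I_{4d})$.
> 3. Compute $(x',\xi')=\mathcal R\Psi^L(x,\xi)$.
> 4. Set $x\leftarrow x'$ with probability $\min\{1,\exp(\mathcal E(x,\xi)-\mathcal E(x',\xi'))\}$.
>
> **end for**

**Theorem 1.** *For every solver $F$, every frame $E$ and all $\varepsilon,m,L$, steps 2–4 define a kernel that is reversible with respect to $\pi_{\mathcal H}$. Consequently, BMHMC leaves $\pi_{\mathcal H}$ invariant.*

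All proofs are in the supplementary material. In Theorem 1, $F$ may be Tao's integrator, started with two equal copies and returning one of them, and $\mathcal H$ may be a shadow Hamiltonian. This gives the invariance sought by van der Heide et al. (2021), for every value of the binding parameter. It also covers the generalized leapfrog method with finitely many fixed-point iterations.

The next result shows that an accurate solver is rarely rejected.

**Theorem 2.** *There is an absolute constant $c\in(0,1)$ with the following property. Let $\eta\in(0,1)$, $\kappa\ge1$ and $r=2\sqrt d+\sqrt{2\log(2L/\eta)}$, and set*
$$\varepsilon=\frac{c\eta}{L\kappa r^3},\qquad m=\Big\lceil\log_2\frac{Lr^2}{c\eta}\Big\rceil,\qquad\delta=\frac{c^2\eta^2}{L^2\kappa r^4}.$$
*Let $\mathcal G$ be a measurable set of $(\kappa,\delta)$-regular points for a reference map $\varphi$. Then the stationary rejection probability of BMHMC is at most*
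$$\eta+L\,\pi_{\mathcal H}(\mathcal G^c)+L\int_{\mathcal G}\big(1-e^{\mathcal H-\mathcal H\circ\varphi}\big)_+\,d\pi_{\mathcal H}. \tag{11}$$
*Moreover, if $x\in\mathcal G$, $|\xi|\le r$ and $(x',\xi')=\Psi(x,\xi)$, then $|E(\varphi(x))^{-1}(x'-\varphi(x))|\le\eta/L$.*

The last term of (11) is the energy error of the reference map itself. It vanishes when $\varphi=\varphi_\tau$ and $\mathcal H=H$. Exact invariance then costs a factor $\mathcal O(\log(dL/\eta))$ over running the solver at tolerance $\delta$ without correction. If $\kappa$ or $\delta$ is misjudged, the acceptance rate may fall, but the target remains invariant.

## 4 Cost in High Dimensions

### 4.1 Analytic Models

We consider models satisfying two conditions, with a constant $K\ge1$ that does not depend on $d$.

**(A1)** For each real $x$, let $\rho(x)=K(1+\|x\|_\infty)^K$. Then $\nabla H$ extends holomorphically to the polydisc $\|z-x\|_\infty\le1/\rho(x)$, and $\|\nabla H(z)\|_\infty\le\rho(x)$ there.

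**(A2)** Each coordinate satisfies $\pi_H(|x_i|>t)\le K\exp(-t^{1/K})$ for all $t>0$.

Neither independence nor convexity is assumed. For example, (A1) holds for the $\phi^4$ lattice model, with either the Euclidean metric or $G=\operatorname{diag}(1+\theta_i^2)$. Both conditions hold for Bayesian logistic regression with the prior-adapted Fisher metric, provided the design matrix has absolute row and column sums at most a constant $k$ and the prior variance is a constant $\alpha\le k^{-2}$. In that case a Neumann series bounds $G^{-1}$.

**Theorem 3.** *Fix $K$ and $T>0$, and let $\eta\in(0,1/2)$. There are an explicit solver and parameters, chosen using only $d,K,T,\eta$, for which BMHMC with $\mathcal H=H$ has the following properties.*

1. *It leaves $\pi_H$ exactly invariant, whether or not (A1) and (A2) hold.*
2. *Steps 2–4 use two evaluations of $H$ and at most $C_{K,T}\,(\log(2d/\eta))^{10K^2}$ evaluations of $\nabla H$.*
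3. *Under (A1) and (A2), if $x\sim\pi_H$, then with probability at least $1-\eta$ the proposal is accepted and lies within Euclidean distance $\eta$ of $R\varphi_T(x)$.*

The sampler therefore makes the moves of ideal RMHMC. To compare the two chains in total variation, we follow each iteration by one small random-walk Metropolis step in $\theta$. This preserves exact invariance.

**Corollary 1.** *Assume (A1) and (A2), and suppose that ideal RMHMC has operator norm at most $1-\gamma$ on mean-zero functions in $L^2(\pi_\theta)$. From any initial law $\nu\le\beta\pi_\theta$, the combined chain can be tuned to be within $\eta$ of $\pi_\theta$ in total variation after $\lceil\gamma^{-1}\log(\beta/\eta)\rceil$ iterations. Each iteration uses $\operatorname{polylog}(d\beta/(\gamma\eta))$ gradient evaluations.*

For instance, $\gamma$ is independent of $d$ for well-conditioned strongly log-concave targets with the Euclidean metric and suitable $T$ (Chen & Vempala, 2022).

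### 4.2 Volume Preservation Is Not Enough

The usual proof that HMC is valid uses volume preservation but not symplecticity. One might therefore expect Theorem 2 to extend to all reversible volume-preserving dynamics. It does not, even for linear maps close to the identity.

A *two-sheet problem* is a pair $(\mathcal H,F)$ on $\mathbb R^n\times\{0,1\}$. On each sheet, $\mathcal H$ is a quadratic form with Hessian between $\frac12I$ and $2I$, and $F$ is a linear map to the other sheet. The problem is *$\delta$-good* if there is a matrix $A$, with $\det A=1$ and $\|A-I\|\le1/10$, such that the involution
$$\iota(x,0)=(Ax,1),\qquad\iota(x,1)=(A^{-1}x,0)$$
satisfies $|F-\iota|\le\delta|x|$ and $|\mathcal H\circ\iota-\mathcal H|\le\delta|x|^2$.

**Theorem 4.** *For each $a>0$ there is $c_a>0$ such that the following holds for large $n$. Consider a randomized transition rule that makes at most $s$ adaptive evaluations of $F$ and $\mathcal H$. Suppose that it leaves $\pi_{\mathcal H}$ invariant on every two-sheet problem, and changes sheet with stationary probability at least $1/2$ on every $n^{-a}$-good problem. Then $s\ge c_a\,n^{1/3}/\log n$.*

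In contrast, $\mathcal O(\log n)$ evaluations suffice when $A$ is also symplectic and $a\ge4$. One relabels the second sheet by $R$ and applies the construction of Section 3 with $L=1$, for which evenness of $\mathcal H$ is not needed.

## 5 Conclusion

An exact Hamiltonian sampler does not require a geometric integrator. The symplectic structure of the true flow is enough to correct any accurate solver at logarithmic overhead. For analytic models this gives exactly invariant RMHMC at polylogarithmic cost per trajectory.

The results are theoretical and assume exact arithmetic. The constants have not been optimized, and no practical speed-up at moderate dimension is claimed. Whether the logarithmic overhead in Theorem 2 is necessary remains open.

# Supplementary Material

## A Proof of Theorem 1

Let $\Theta(x,u)=(x,F(x)+\varepsilon E(F(x))u)$ and $\Sigma(x,x')=(Rx',Rx)$. The map $\Theta$ is a bijection with measurable inverse. By Fubini's theorem and $\det E=1$, it multiplies Lebesgue measure by the constant $\varepsilon^{2d}$. For $x',u'$ as in (5),
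$$\Theta(Rx',Ru')=\big(Rx',\,R[F^-(x')+\varepsilon E(F^-(x'))u']\big)=(Rx',Rx).$$
Thus $\mathcal RM$ acts as $\Theta^{-1}\Sigma\Theta$ on $(x,u)$ and as $R$ on $v$. It is therefore a volume-preserving involution.

By Fubini's theorem again, $\mathcal D$ is a volume-preserving bijection. Hence $\mathcal R\Psi=\mathcal D^{-1}(\mathcal RM)\mathcal D$ is a volume-preserving involution. This gives $\mathcal R\Psi\mathcal R=\Psi^{-1}$, so $\mathcal T=\mathcal R\Psi^L$ is also a volume-preserving involution.

Let $\mu\propto e^{-\mathcal E}$ be the extended probability density. Accepted moves $Z\mapsto\mathcal TZ$ carry density $\min\{\mu(Z),\mu(\mathcal TZ)\}$, which is unchanged by the substitution $Z\mapsto\mathcal TZ$. This is detailed balance for $\mu$ (Tierney, 1998). Since $\mu=\pi_{\mathcal H}\otimes\mathcal N(0,I_{4d})$, integrating out the auxiliary variables gives detailed balance for $\pi_{\mathcal H}$. ∎

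## B Proof of Theorem 2

**Lemma 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that $x$ is $(\kappa,\delta)$-regular, $r\ge1$, $|\xi|\le r$ and*
$$\sigma:=\delta/\varepsilon+\kappa\varepsilon r^2+2^{-m}r\le c_0 .$$
*Then $(x',\xi')=\Psi(x,\xi)$ satisfies*
$$|E(\varphi(x))^{-1}(x'-\varphi(x))|\le C_0\varepsilon r,\qquad\big||\xi'|-|\xi|\big|\le C_0\sigma,$$
$$\big|\mathcal E(x',\xi')-\mathcal E(x,\xi)-\mathcal H(\varphi(x))+\mathcal H(x)\big|\le C_0r\sigma .$$

*Proof.* All implied constants are absolute. Say that $z+E(z)w$ has *coordinate $w$ at $z$*. Every coordinate below is $\mathcal O(\varepsilon r)$. Since $\kappa\varepsilon r\le c_0$, conditions (3) and (4) apply to them once $c_0$ is small. By symmetry under $R$, (4) also holds at $Rx$ and at $\varphi(x)$.

*Difference quotients.* Fix $z\in\{x,R\varphi(x)\}$ and write $A=A(z)$. This pair of points is preserved by $R\varphi$, and $\|A^{\pm1}\|^2\le3/2$ by (1). Using $\delta+\kappa\varepsilon^2r^2\le\varepsilon\sigma$, we obtain three facts for $w=\mathcal O(\varepsilon r)$.

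- By (3), $F$ sends coordinate $w$ at $z$ to coordinate $Aw+\mathcal O(\varepsilon\sigma)$ at $\varphi(z)$.
- By (3) at $R\varphi(z)$ and by (1), $F^-$ sends coordinate $w$ at $\varphi(z)$ to coordinate $A^{-1}w+\mathcal O(\varepsilon\sigma)$ at $z$.
- By (4), passing between the frame at such a point and the frame at its centre, $z$ or $\varphi(z)$, changes a vector of size $\mathcal O(\varepsilon r)$ by $\mathcal O(\varepsilon\sigma)$.

Consequently, if $y$ has coordinate $\mathcal O(\varepsilon r)$ at $z$ and $|u|=\mathcal O(r)$, then
$$a_y(u)=Au+\mathcal O(\sigma),\qquad a^-_y(u)=A^{-1}u+\mathcal O(\sigma).$$

*The binomial series.* By (1), the recursion (6) at $y$ satisfies $|u_{j+1}-(P-I)u_j|\le C\sigma$ as long as $|u_j|\le|u|+1$. The spectrum of $P$ lies in $[2/3,3/2]$, so $\|P-I\|\le1/2$. If $2Cc_0\le1$, induction gives
$$|u_j-(P-I)^ju|\le2C\sigma\quad\text{for every }j.$$
Since $\sum_{j\ge0}|\binom{1/8}{j}|=2$, we conclude, uniformly in $m$, that
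$$b_y(u)=Bu+\mathcal O(\sigma+2^{-m}r)=Bu+\mathcal O(\sigma).$$
The maps $S_y^2$ and $S_y^{-2}$ each consist of eight updates, and $\|B^{\pm1}\|$ is bounded. By (8), for $|(u,v)|=\mathcal O(r)$,
$$S_y^{\pm2}(u,v)=\big((AA^\top)^{\pm1/4}u,\,-v\big)+\mathcal O(\sigma). \tag{12}$$

*The full step.* Now write $A=A(x)$ and follow the three factors of (9).

First, by (12), $\mathcal D$ produces $u^{(1)}=(AA^\top)^{1/4}u+\mathcal O(\sigma)$.

Next, $M$ produces a point $x'$ with coordinate $\varepsilon u^{(1)}+\mathcal O(\varepsilon\sigma)$ at $\varphi(x)$, which proves the first estimate. Then $F^-(x')$ has coordinate $\varepsilon A^{-1}u^{(1)}+\mathcal O(\varepsilon\sigma)$ at $x$. So $M$ replaces $u^{(1)}$ by $u^{(2)}=-A^{-1}u^{(1)}+\mathcal O(\sigma)$.

Finally, apply (12) with $y=Rx'$ and $z=R\varphi(x)$. By (1), $A(z)A(z)^\top=R(A^\top A)^{-1}R$. Hence $\mathcal R\mathcal D^{-1}\mathcal R$ produces $(A^\top A)^{1/4}u^{(2)}+\mathcal O(\sigma)$.

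Up to $\mathcal O(\sigma)$, then, $u$ is multiplied by the orthogonal matrix (10), and $v$ changes sign twice. This proves the second estimate, and gives $|\xi'|^2-|\xi|^2=\mathcal O(r\sigma)$. By (4), $\mathcal H(x')-\mathcal H(\varphi(x))=\mathcal O(\kappa\varepsilon r)=\mathcal O(\sigma)$. The third estimate follows. ∎

We now prove the theorem. Its parameters give $\sigma\le3c\eta/(Lr)$. For small $c$, Lemma 1 applies with $C_0r\sigma\le\eta/(2L)$ and $C_0\varepsilon r\le\eta/L$. The second inequality is the final assertion of the theorem.

Since $\mu\circ\mathcal R=\mu$ and $\Psi$ preserves volume, the stationary rejection probability is
$$\int(\mu-\mu\circ\Psi^L)_+\le\sum_{l=0}^{L-1}\int(\mu\circ\Psi^l-\mu\circ\Psi^{l+1})_+=L\,\mathbb E_\mu\big(1-e^{\mathcal E-\mathcal E\circ\Psi}\big)_+ .$$
Gaussian concentration gives $\mathbb P(|\xi|>r)\le\eta/(2L)$. On that event, and on $\{x\notin\mathcal G\}$, bound the integrand by one. Elsewhere, use Lemma 1 and the fact that $t\mapsto(1-e^{-t})_+$ is 1-Lipschitz. This yields (11). ∎

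## C Proof of Theorem 3

Part 1 follows from Theorem 1. For the rest, take $E=I$ and $\ell=\log(2d/\eta)$. With $C_1=C_1(K,T)$ sufficiently large, put
$$\Lambda=(C_1\ell)^K,\qquad\rho=K(\Lambda+4)^K,\qquad q=m=\lceil3(2T+1)\rho^2\rceil,$$
$$L=\lceil16T\rho^2q\rceil,\qquad\tau=T/L,\qquad\varepsilon=2^{-q/2}\le e^{-(2T+1)\rho^2}.$$
The reference map is $\varphi=\varphi_\tau$.

*Local bounds.* Let $z$ be real with $\|z\|_\infty\le\Lambda+3$. By (A1), $\|f\|_\infty\le\rho$ on the polydisc of radius $1/\rho$ about $z$. Cauchy's estimate gives $\|Df\|_{\infty\to\infty}\le2\rho^2$ on the polydisc of half that radius. At real points $\nabla^2H$ is symmetric, so also $\|Df\|\le2\rho^2$.

Solutions starting within $1/(4\rho)$ of $z$ in the maximum norm exist for complex times $|t|\le\tau_0:=1/(4\rho^2)$, and stay within $1/(2\rho)$ of $z$. Note that $\tau\le\tau_0/(4q)$.

*The solver.* We use Picard iteration with collocation, as in Lee et al. (2018). Let $\mathcal I$ denote interpolation at $q$ Chebyshev points of $[0,\tau]$. Its norm is at most $1+\frac2\pi\log q\le q$ (Trefethen, 2013, Theorem 15.2). Define
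$$X_0(t)=z,\qquad X_{j+1}(t)=z+\int_0^t\mathcal I[f\circ X_j](t')\,dt',\qquad F(z)=X_q(\tau).$$
One call uses $q^2$ gradients. An iteration therefore uses at most $L(24m+4)q^2=\mathcal O_T(\rho^{10})$ gradients, which proves part 2.

For $\|z\|_\infty\le\Lambda+3$, induction gives $\|X_j(t)-z\|_\infty\le\tau q\rho\le1/(16\rho)$. The function $t\mapsto f(\varphi_t(z))$ is holomorphic and bounded by $\rho$ for $|t|\le\tau_0$. By the interpolation remainder formula and Cauchy's estimate, its interpolation error is at most $\rho(\tau/(\tau_0-\tau))^q\le\rho3^{-q}$. So the errors $e_j=\sup_{t\in[0,\tau]}\|X_j(t)-\varphi_t(z)\|_\infty$ satisfy
$$e_0\le\tau\rho\le\tfrac1{16},\qquad e_{j+1}\le2\rho^2q\tau\,e_j+\tau\rho3^{-q}\le\tfrac18e_j+\tfrac1{16}3^{-q}.$$
Hence $e_q\le2^{-q}$, and $|F(z)-\varphi(z)|\le\delta:=\sqrt{2d}\,2^{-q}$.

*Regular points.* Let $\|x\|_\infty\le\Lambda+1$. Then $\|D\varphi(x)\|\le e^{2\rho^2\tau}\le e^{1/8}$, whose square is below $3/2$. Both points $z\in\{x,R\varphi(x)\}$ satisfy $\|z\|_\infty\le\Lambda+2$.

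On the polydisc of radius $1/(4\rho)$ about $z$, each coordinate of $\varphi-z$ is bounded by $1/(2\rho)$. For $|w|\le1/(8\rho)$, Cauchy's estimates therefore give
$$\|\varphi(z+w)-\varphi(z)-D\varphi(z)w\|_\infty\le16\rho|w|^2.$$
Also, $|\nabla H|\le\rho\sqrt{2d}$ there. Thus $x$ is $(\kappa,\delta)$-regular with $\kappa=16\rho\sqrt{2d}$.

*The trajectory.* Let $r=1+2\sqrt d+\sqrt{2\log(4/\eta)}$. Consider the event that $|\xi|\le r-1$, and that $\varphi^l(x)$ exists with $\|\varphi^l(x)\|_\infty\le\Lambda$ for $0\le l\le L$. The flow preserves $\pi_H$ wherever it is defined, and it exists for one further step from any point of this cube. By (A2), the event fails with probability at most
$$\eta/4+2dK(L+1)e^{-C_1\ell}\le\eta/2,$$
where we used that $L$ is bounded by a polynomial in $C_1\ell$.

For large $C_1$, each of $\kappa,r,L,1/\eta$ is at most $e^\rho$. Then $\sigma\le3e^{3\rho}\varepsilon\le c_0$, and
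$$LC_0r\sigma\le3C_0e^{5\rho-\rho^2}\le\eta/4,\qquad LC_0\varepsilon re^{2\rho^2T}\le C_0e^{2\rho-\rho^2}\le\eta .$$
Write $(x_l,\xi_l)=\Psi^l(x,\xi)$. The map $\varphi$ is $e^{2\rho^2\tau}$-Lipschitz on the cube of radius $\Lambda+1$. On our event, Lemma 1 and induction give
$$|x_l-\varphi^l(x)|\le lC_0\varepsilon re^{2\rho^2\tau l}\le\eta,\qquad|\xi_l|\le r-1+lC_0\sigma\le r.$$
These bounds keep every $x_l$ regular, which closes the induction.

Since $H\circ\varphi=H$, the total change in $\mathcal E$ is at most $LC_0r\sigma\le\eta/4$. On our event, rejection therefore has probability at most $\eta/4$. This proves part 3. ∎

## D Proof of Corollary 1

Let $\mathcal K_0$ be the ideal kernel on $\theta$, and let $\mathcal K$ be the kernel from Theorem 3 with accuracy $\eta'$. Let $\mathcal W$ be the random-walk Metropolis kernel with increments $\lambda\zeta$, where $\zeta\sim\mathcal N(0,I_d)$ and $\lambda=\sqrt{\eta'}$. All three kernels preserve $\pi_\theta$.

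Put $n_*=\lceil\gamma^{-1}\log(\beta/\eta)\rceil$. Since $\mathcal W$ is an $L^2$ contraction,
$$\operatorname{TV}\big(\nu(\mathcal K_0\mathcal W)^{n_*},\pi_\theta\big)\le\tfrac12\sqrt\beta\,(1-\gamma)^{n_*}\le\eta/2 .$$

The stationary rejection probability of $\mathcal W$ is the mean total variation distance between $\pi_\theta$ and its translate by $\lambda\zeta$. Marginalization reduces total variation, so this probability is at most $\lambda\,\mathbb E_{\pi_H}|\nabla H|$. By (A1) and (A2), that is at most $C_K\lambda d^{3/2}$.

Start $\mathcal K$ and $\mathcal K_0$ from the same $\theta\sim\pi_\theta$, with the same momentum. Both outputs have law $\pi_\theta$, and they are within $\eta'$ of each other except with probability $\eta'$. When they are, the two Gaussian proposals of $\mathcal W$ differ by at most $\eta'/\lambda$ in total variation. Hence
$$\Delta:=\int\operatorname{TV}\big(\mathcal K\mathcal W(\theta,\cdot),\mathcal K_0\mathcal W(\theta,\cdot)\big)\,d\pi_\theta\le\eta'+\eta'/\lambda+2C_K\lambda d^{3/2}\le C'_Kd^{3/2}\sqrt{\eta'} .$$
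Every law $\nu(\mathcal K_0\mathcal W)^j$ is bounded by $\beta\pi_\theta$. By telescoping, the laws of the two chains after $n_*$ iterations differ by at most $n_*\beta\Delta$. Taking $\eta'=(\eta/(2C'_Kn_*\beta d^{3/2}))^2$ completes the proof. ∎

## E Proof of Theorem 4

If the theorem fails, there are admissible rules along a sequence $n\to\infty$ with $s\log n=o(n^{1/3})$. We show that these rules would learn something about a determinant from too few matrix-vector products.

*Reduction.* Let $k=\lceil(a+2)\log n\rceil$. For a matrix $Y$ with $\|Y-I\|\le1/20$, put $V=\sum_{j<k}(I-Y)^j$. Then $\|VY-I\|\le n^{-a-2}$. Define a two-sheet problem by
$$\mathcal H(x,0)=\tfrac12|x|^2,\quad\mathcal H(x,1)=\tfrac12|Vx|^2,\quad F(x,0)=(Yx,1),\quad F(x,1)=(Vx,0).$$
The mass of sheet 1, divided by that of sheet 0, is $1/\det V=(1+o(1))\det Y$.

Let $\alpha(Y)$ be the probability of moving to sheet 1 from $(x,0)$, where $x\sim\mathcal N(0,I_n)$. Under invariance, the stationary fluxes between the two sheets are equal. This has two consequences.

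- If $|\log\det Y|\le n^{-a}$, the problem is $n^{-a}$-good for large $n$, with $A=Y/(\det Y)^{1/n}$. The sheets have asymptotically equal mass, so $\alpha(Y)\ge1/2-o(1)$.
- If $\log\det Y\in[-3,-2]$, then $\alpha(Y)\le e^{-2}+o(1)$, because the flux cannot exceed the mass of sheet 1.

Now take $Y=I+\Gamma/(100\sqrt n)$, where $\Gamma$ has independent standard Gaussian entries. Then $\|Y-I\|\le1/20$ except with probability exponentially small in $n$. On the exceptional event, define the rule arbitrarily within its budget.

A transition can be simulated with $t=sk=o(n^{1/3})$ products $Yw$. By orthogonalizing and padding, we may assume that the queries $w_1,\dots,w_t$ are orthonormal. Let $Z$ record the starting point, the random seed and all answers.

**Lemma 2.** *Given $Z$, the variable $\log|\det Y|$ has a density $g_Z$ bounded by an absolute constant. As $n\to\infty$, $g_Z$ converges locally uniformly, in probability, to a fixed nondegenerate Gaussian density $g$.*

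*Proof.* Complete the queries to an orthonormal basis depending only on $Z$, and write $Y$ in blocks of sizes $t$ and $n-t$. By Gaussian conditioning, each $\Gamma w_j$ is standard Gaussian given the past. Given $Z$, the last $n-t$ columns of $\Gamma$ in this basis are still independent standard Gaussian vectors. We have
$$\det Y=\det Y_{22}\,\det(Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}). \tag{13}$$

For $i\le j$, the vector $w_i$ is chosen before $\Gamma w_j$ is revealed, so $w_i^\top\Gamma w_j$ is standard Gaussian. Therefore $Y_{11}=I+N+\Delta_1$, where $N$ is strictly lower triangular and the Frobenius norm satisfies $\mathbb E\|\Delta_1\|_F^2\le t^2/n$. With probability tending to one, $\|N\|\le\|Y-I\|+\|\Delta_1\|\le1/2$ and $\|Y_{22}^{-1}Y_{21}\|\le1$.

The block $Y_{12}$ is independent of $(Z,Y_{22})$, with independent centred entries of variance at most $1/n$. Hence $\|Y_{12}Y_{22}^{-1}Y_{21}\|_F=\mathcal O_{\mathbb P}(t/\sqrt n)$. The Schur complement in (13) thus differs from $I+N$ by a matrix of trace norm $\mathcal O_{\mathbb P}(t^{3/2}/\sqrt n)=o_{\mathbb P}(1)$. Since $\det(I+N)=1$ and $\|(I+N)^{-1}\|\le2$, its determinant tends to one in probability.

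Next we use Theorem 1.2 of Bordenave et al. (2022). For real standard Gaussian entries, it states that $\det(I-z\Gamma/\sqrt n)$ converges in law, locally uniformly on $|z|<1$, to
$$\sqrt{1-z^2}\,\exp\Big(-\sum_{j\ge1}X_jz^j/\sqrt j\Big),$$
where the $X_j$ are independent real standard Gaussians. So $\log|\det Y_{22}|$, which is independent of $Z$, has a nondegenerate Gaussian limit $g$. By (13), the conditional law of $\log|\det Y|$ converges weakly to $g$, in probability.

It remains to prove equicontinuity. Given $Z$, the determinant is almost surely a nonconstant polynomial in the remaining Gaussian entries, so $g_Z$ exists. Multiplying the last $n-t$ columns of $Y$ by $e^{y/(n-t)}$ shifts $\log|\det Y|$ by $y$. The resulting Gaussian family has Fisher information
$$(10^4+2)\,\frac{n}{n-t}=\mathcal O(1)$$
with respect to $y$. Hellinger distance decreases under measurable maps, so
$$\big\|\sqrt{g_Z(\cdot+y)}-\sqrt{g_Z}\big\|_{L^2}\le C|y|.$$
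The functions $\sqrt{g_Z}$ are therefore bounded in the Sobolev space $H^1(\mathbb R)$, and so the densities $g_Z$ are uniformly bounded and equicontinuous. By the Arzelà–Ascoli theorem, weak convergence within this family implies locally uniform convergence. ∎

Let $\mathcal J$ be either $[-n^{-a},n^{-a}]$ or $[-3,-2]$. By Lemma 2 and bounded convergence,
$$\frac{\mathbb P(\log|\det Y|\in\mathcal J\mid Z)}{\int_{\mathcal J}g}\longrightarrow1\quad\text{in }L^1.$$
Conditioning on either event therefore changes the law of $Z$ by $o(1)$ in total variation. Both events have probability at least a constant times $n^{-a}$, so $\{\|Y-I\|>1/20\}$ remains negligible under either conditioning.

Whether the rule changes sheet is a function of $Z$. The two conditional means of $\alpha(Y)$ must then differ by $o(1)$. But one is at least $1/2-o(1)$ and the other is at most $e^{-2}+o(1)$, a contradiction. ∎
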